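\documentclass[11pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Vh}{\boldsymbol V_h}
\newcommand{\Vo}{\mathring{\boldsymbol V}_h}
\newcommand{\Qh}{\mathcal Q_h}
\newcommand{\Ho}{\boldsymbol H^1_0(\Omega)}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\eps}{\boldsymbol\varepsilon}
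\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[A divergence-free projection of linear cost]{A stable divergence-free projection of linear cost for preconditioning a discontinuous Galerkin method for the Stokes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a projection onto the divergence-free subspace of $H(\div)$-conforming finite element spaces of fixed degree. It is applied in linear time, without solving any global linear system. It is stable in the discontinuous Galerkin energy norm on all Lipschitz polygons and polyhedra and all shape-regular simplicial meshes, and the domain enters the bound only through its inf-sup constant. Any optimal preconditioner for the unconstrained velocity operator thus gives an optimal preconditioner for the divergence-free Stokes problem, with slip or no-slip conditions, at linear extra cost. We also show that the $L^2$ projection, used before for this purpose on convex domains, does not give a bounded condition number on non-convex simply connected polygons.
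\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the iterative solution of the Stokes equations
\begin{equation}\label{stokes}
-\operatorname{\mathbf{div}}(2\nu\,\eps(\bu))+\nabla p=\boldsymbol f,\qquad \div\bu=0\qquad\text{in }\Omega\subset\R^d,\quad d=2,3,
\end{equation}
where $\eps(\bu)$ is the symmetric gradient. We use the $H(\div)$-conforming discontinuous Galerkin (DG) methods of \cite{CKS,WY}. Their velocity belongs to the subspace $\Vo$ of exactly divergence-free fields in the finite element space $\Vh$, and it solves a symmetric positive definite problem there.

Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov \cite{ABMXZ} preconditioned this problem, for slip boundary conditions, by
\[
B_h=\Pi_h\tilde B_h\Pi_h^*.
\]
Here $\tilde B_h$ is a preconditioner for the velocity operator on all of $\Vh$, and $\Pi_h$ is the $L^2$ projection onto $\Vo$. They proved that $B_h$ is optimal whenever $\tilde B_h$ is \cite[Lemma 6.6]{ABMXZ}. Their result assumes that $\Omega$ is convex, and the proof uses a global inverse inequality, hence quasi-uniform meshes. Moreover, each of $\Pi_h$ and $\Pi_h^*$ requires the exact solution of a Poisson problem.

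We remove these three restrictions by changing the projection. Let $\Omega$ be a Lipschitz polygon or polyhedron of any topology, with inf-sup constant $\beta$, and take any shape-regular simplicial mesh with $N$ elements. In Theorem \ref{th:R} we construct a right inverse $R_h$ of the discrete divergence that is applied in $O(N)$ operations and satisfies
\begin{equation}\label{intro}
\|R_hf\|_{1,h}\le C(\beta)\,\|f\|_0 .
\end{equation}
The norm on the left is the broken $H^1$ norm, including the jumps on the boundary. Apart from $\beta$, the constant depends only on the shape regularity and on the polynomial degree. If $O(\beta^{-d-5})$ Jacobi sweeps of cost $O(N)$ are included in $R_h$, then $C(\beta)$ becomes $C/\beta$, and no right inverse does better up to the factor $C$. With $\Pi_h=I-R_h\div$, the preconditioner $B_h$ is optimal whenever $\tilde B_h$ is, for slip conditions, no-slip conditions, or a mixture of the two (Theorem \ref{th:B}). The pressure is also recovered in linear time. A change of projection is necessary: with the $L^2$ projection the condition number is unbounded on every non-convex simply connected polygon (Proposition \ref{pr:fail}).

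Let us compare with other approaches. Block preconditioners for the saddle point system are uniform in the mesh on general domains \cite{MW}. Recent versions are robust on periodically perforated domains \cite{XXZGX} and, at the continuous level, on domains with bounded Hardy constant \cite{XXG}. Their iterates, however, are not divergence-free. The multigrid methods of \cite{KM,HKXZ} do respect the divergence-free subspaces, but need nested meshes. In two dimensions one may pass to the stream function. For fourth-order problems on unstructured grids, Zhang and Xu \cite{ZX} obtain $O(N\log N)$ algorithms based on Poisson solvers. Finite element fields with prescribed divergence can be computed from a spanning tree of the mesh \cite{AV}, and explicit discrete Bogovski\u{\i} operators are given in \cite{GHLP,GPT}. We are not aware of an earlier right inverse for which both \eqref{intro} and a linear operation count are proved on general shape-regular meshes, even in a fixed domain.

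The construction draws on several known ideas. A hierarchy of cubes is laid over an unstructured mesh in \cite{GWX}. Moving mass along a tree of cubes is the standard way to solve the divergence equation on John domains \cite{DRS}; see also \cite{ADM}. A lower bound on $\beta$ allows many small obstacles, so we measure the boundary by a capacity, computed on a tree as in \cite{BP}, and use a capacitary Hardy inequality in the spirit of \cite{Maz}. The commuting splines of Section \ref{sec:dec} are those behind divergence-free wavelets \cite{Lem}. Correcting an approximate flow on a spanning tree is usual in network algorithms \cite{She}. Proposition \ref{pr:obst} plays the role of the restriction operators of homogenization theory \cite{All}, and one step in its proof resembles expander pruning \cite{SW}.

Our results are theoretical. The constants are large and have not been optimized, and we report no computations. As in \cite{ABMXZ}, the preconditioner $\tilde B_h$ is taken as given.

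We write $\|\cdot\|_{0,S}$ and $|\cdot|_{1,S}$ for the $L^2$ norm and the $H^1$ seminorm on $S$, omitting $S$ when it is $\Omega$ or $\R^d$, and $(\cdot,\cdot)$ for the $L^2$ product. Functions in $H^1_0(\Omega)$ are extended by zero. The measure, cardinality and indicator of a set $S$ are $|S|$, $\#S$ and $\one_S$. The uncentered Hardy--Littlewood maximal operator over cubes is $\cM$; it is bounded on $L^2(\R^d)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the shape regularity, the polynomial degree and the penalty parameter. In particular, \emph{they do not depend on $\Omega$}. We write $a\simeq b$ for $ca\le b\le Ca$.

\section{The continuous problem}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron with boundary $\Gamma$. By scaling we assume $\operatorname{diam}\Omega=1/2$ and $2\nu=1$. We complete \eqref{stokes} with $\bu\cdot\bn=0$ on $\Gamma$. In addition, the tangential velocity vanishes on a part $\Gamma_D$ of the boundary, and the tangential stress vanishes on the rest. The problem studied in \cite{ABMXZ} is the case $\Gamma_D=\emptyset$.

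Whatever $\Gamma_D$ is, we denote by $\beta\in(0,1]$ the usual inf-sup constant of $\Omega$, that is, the largest number such that
\begin{equation}\label{infsup}
\beta\,\min_{t\in\R}\|q-t\|_0\le\sup_{\bv\in\Ho}\frac{(q,\div\bv)}{|\bv|_1}\qquad\forall q\in L^2(\Omega).
\end{equation}

\section{The discrete spaces and the DG method}

Let $\Th$ be a conforming shape-regular partition of $\Omega$ into $N$ closed simplices $T$ of diameter $h_T$. Faces (edges if $d=2$) are denoted by $F$ and their diameters by $h_F$. We assume that $\Gamma_D$ is a union of faces.

Let $\Vh\subset H(\div;\Omega)$ be one of the Raviart--Thomas, Brezzi--Douglas--Marini or Brezzi--Douglas--Fortin--Marini spaces of index $k\ge1$ used in \cite{ABMXZ}, with $\bv\cdot\bn=0$ on $\Gamma$. Then $\Qh=\div\Vh$ is a space of discontinuous piecewise polynomials with zero mean, and $\Vo=\{\bv\in\Vh:\div\bv=0\}$. We denote by $\{\cdot\}$ the average on a face and by $\jump{\bv}$ the symmetric part of $\bv^+\otimes\bn^++\bv^-\otimes\bn^-$, with one-sided values on $\Gamma$. We set
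\[
\|\bv\|_{1,h}^2=\sum_T|\bv|_{1,T}^2+\sum_Fh_F^{-1}\|\jump{\bv}\|_{0,F}^2,
\]
where the second sum includes all boundary faces.

The space $\Vh$ contains the lowest order Raviart--Thomas space $\mathbf{RT}_0$ with zero normal trace. We shall use three standard consequences of scaling \cite{BBF}.
\begin{itemize}
\item[(F1)] The field in $\mathbf{RT}_0$ with fluxes $y_F$ satisfies $\|\bv\|_{1,h}^2\le C\sum_Fh_F^{-d}y_F^2$.
\item[(F2)] The flux-preserving interpolant $I_h:\Ho\to\mathbf{RT}_0$ satisfies $\|I_h\bv\|_{1,h}\le C|\bv|_1$.
\item[(F3)] If $f\in\Qh$ has zero mean on each element, then $f=\div\bv$ for some $\bv\in\Vh$ that is computed linearly, element by element, and satisfies $\|\bv\|_{1,h}\le C\|f\|_0$.
\end{itemize}

Let $\mathcal F^*$ consist of the interior faces and the faces in $\Gamma_D$, and define
\begin{multline*}
a_h(\bu,\bv)=\sum_T\int_T\eps(\bu):\eps(\bv)\\
+\sum_{F\in\mathcal F^*}\int_F\Big(\frac{\alpha}{h_F}\jump{\bu}:\jump{\bv}-\{\eps(\bu)\}:\jump{\bv}-\jump{\bu}:\{\eps(\bv)\}\Big).
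\end{multline*}
The method reads: \emph{find $(\bu_h,p_h)\in\Vo\times\Qh$ such that}
\begin{equation}\label{dg}
a_h(\bu_h,\bv)-(p_h,\div\bv)=(\boldsymbol f,\bv)\qquad\forall\bv\in\Vh.
\end{equation}
We fix $\alpha$ large enough, depending on $k$ and the shape regularity. By local trace inequalities, $\|\bv\|_a^2:=a_h(\bv,\bv)$ is then equivalent on $\Vh$ to $\sum_T\|\eps(\bv)\|_{0,T}^2+\sum_{\mathcal F^*}h_F^{-1}\|\jump{\bv}\|_{0,F}^2$. Thus $\|\cdot\|_a$ is a norm, because a rigid motion tangent to $\Gamma$ vanishes \cite[Lemma 2.2]{ABMXZ}, and
\begin{equation}\label{ah}
c\,\|\div\bv\|_0\le\|\bv\|_a\le C\|\bv\|_{1,h}\qquad\forall\bv\in\Vh.
\end{equation}

\section{Auxiliary cubes and an auxiliary network}\label{sec:net}

We shall solve $\div\bv=f$ in two stages. In this section we attach a network to the mesh and find a flow on it with prescribed sources. In Section \ref{sec:dec} we turn the flow into a velocity field.

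\subsection{The cubes}

Fix an integer $M\ge20$, larger than an absolute constant determined in Lemma \ref{le:pack} and in Appendix \ref{app}. For $j\ge0$, let $\cD_j$ be the grid of closed cubes of side $\ell_j=M^{-j}$; we call $j$ their level. A cube $Q$ has side $\ell_Q$ and $M^d$ children, and, if $j\ge1$, a parent $Q^\uparrow$. Its concentric dilates are written $rQ$, and $\cN(Q)$ is the set of the $9^d$ cubes of the same level contained in $9Q$.

A cube $Q$ is \emph{small} if every element that meets it has $h_T\ge\ell_Q$. Subcubes of small cubes are small, and only finitely many cubes are not small. For a small cube we set $\kappa_Q=0$ if $Q\subset\Omega$ and $\kappa_Q=1$ otherwise. For the other cubes we define $\kappa_Q\in[0,1)$, from fine to coarse levels, by
\begin{equation}\label{rec}
\frac{\kappa_Q}{1-\kappa_Q}=M^{2-d}\sum_{Q'\text{ child of }Q}\kappa_{Q'} .
\end{equation}
Note that \eqref{rec} holds for every cube with $\kappa_Q<1$. One may think of $\kappa_Q$ as the relative capacity of $Q\setminus\Omega$.

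\begin{definition}
A cube $Q$ is \emph{free} if $\kappa_{Q'}\le\epsilon:=M^{2-d}/3$ for all $Q'\in\cN(Q)$. Join each free cube to its parent whenever the parent is free. The connected components so obtained are the \emph{clusters}, and the largest cube of a cluster is its \emph{top}. A free cube is \emph{exposed} if one of its $2d$ face neighbors does not belong to its cluster.

A cube $Q$ is \emph{divided} if $\cN(Q)$ contains a cube that is not small. The set of all children of divided cubes is denoted by $\cC$, and the undivided members of $\cC$ are the \emph{leaves}.
\end{definition}

The following facts follow directly from the definitions. No cube of level $0$ is free, and those that meet $\overline\Omega$ are divided. If $Q$ is divided and has level $j\ge1$, then $Q$ and its face neighbors belong to $\cC$. The leaves have disjoint interiors, and every undivided cube that meets $\Omega$ lies in a leaf. If $Q$ is free and undivided, then $9Q\subset\Omega$, and all cubes of finer levels contained in $3Q$ are free.

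\begin{lemma}\label{le:count}
For every cube $Q$, at most $C$ elements with $h_T\ge\ell_Q/M$ meet $9Q$. At most $CN$ cubes are not small, and therefore $\#\cC\le CN$.
\end{lemma}

\begin{proof}
Shrink each of these elements to diameter $\ell_Q/M$ about one of its points in $9Q$. We obtain non-overlapping simplices of volume at least $c|Q|$ in $11Q$, and the first claim follows.

Let $Q$ meet an element with $h_T<\ell_Q$. There is a chain of distinct elements, consecutive ones sharing a face, that starts at $T$ and whose diameters add up to at least $1/4$. Stop it as soon as the sum reaches $\ell_Q/4$. The elements kept have diameter at most $C\ell_Q$ and lie in $CQ$. Hence $1\le4\sum h_{T'}/\ell_Q$, the sum being over the elements $T'\subset CQ$. We add this over $Q$. Each $T'$ occurs for at most $C$ cubes per level, and only when $\ell_j\ge ch_{T'}$, so its total contribution is at most $C$.
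\end{proof}

Let $Q$ be free, and let $\mathcal A(Q)$ be the set of the subcubes of $Q$, including $Q$, that belong to its cluster. The non-free children of members of $\mathcal A(Q)$ are the \emph{stopping cubes} of $Q$. We denote by $G_Q$ the part of $Q$ outside them. Up to null sets, $G_Q\subset\Omega$, and the sets $G_Q$ of distinct tops are disjoint.

\begin{lemma}\label{le:pack}
Every free cube satisfies $|G_Q|\ge|Q|/2$. For every cube $Q_0$,
\begin{equation}\label{pack}
\sum_{Q\subset Q_0,\ Q\text{ exposed}}|Q|\le C\,|Q_0\cap\Omega| .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be a stopping cube lying $n$ levels below $Q$. There is $S'\in\cN(S)$ with $\kappa_{S'}>\epsilon$. Each of the first $n$ ancestors of $S'$ touches the corresponding ancestor of $S$, which is free, and so it has $\kappa\le\epsilon$. For such a cube, \eqref{rec} bounds the sum of $\kappa$ over the children by $2M^{d-2}$ times its own value. Hence there are at most $3^d(2M^{d-2})^n$ cubes $S'$, and at most $27^d(2M^{d-2})^n$ cubes $S$. For $M$ large, the stopping cubes therefore have total volume at most $|Q|/2$ and total surface at most $C\ell_Q^{d-1}$.

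An exposed member of $\mathcal A(Q)$ has a face on $\partial Q$ or on the boundary of a stopping cube. So there are at most $C(\ell_Q/\ell_j)^{d-1}$ of them on level $j$, and their total volume is at most $C|Q|\le C|G_Q|$. Applying this to the tops strictly inside $Q_0$, and to $Q_0$ if it is free, gives \eqref{pack}.
\end{proof}

Let $g\in L^2(\R^d)$. By \eqref{pack}, the exposed cubes on which the mean of $|g|$ exceeds $t$ have total volume at most $C|\{\cM g>t\}|$. Integrating in $t$ and using duality, we obtain Carleson's embedding inequality: for any finitely many numbers $o_Q$,
\begin{equation}\label{carl}
\Big\|\sum_{Q\text{ exposed}}\frac{o_Q}{|Q|}\one_Q\Big\|_0^2\le C\sum_{Q\text{ exposed}}\frac{o_Q^2}{|Q|}.
\end{equation}

\subsection{The network}

The vertices of the network are the elements and the clusters whose top belongs to $\cC$. In particular, the cluster of any free cube of $\cC$ is a vertex. There are three kinds of edges $\sigma$, with weights $w_\sigma$; parallel edges are allowed.
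\begin{itemize}
\item[(E1)] Each interior face $F$ joins its two elements, with weight $h_F^d$.
\item[(E2)] For each free leaf $Q$ and each element $T$ that meets it, an edge of weight $|Q|$ joins $T$ to the cluster of $Q$.
\item[(E3)] For each pair of free face neighbors $Q,Q'\in\cC$ in different clusters, an edge of weight $|Q|$ joins the two clusters.
\end{itemize}
By Lemma \ref{le:count} there are $O(N)$ vertices and edges.

To each vertex $x$ we attach a size $s_x$ and sets $G_x\subset\hat x$. For an element these are $h_T$, $T$ and $T$. For a cluster with top $Q$ they are $\ell_Q$, $G_Q$ and $Q$; in this case $G_x$ is, up to a null set, the union of the leaves in the cluster. It follows that the network is connected. Almost every point lies in at most two sets $G_x$, and adjacent vertices satisfy $\hat x\cap\hat y\ne\emptyset$. The leaves that meet $T$ do not overlap and have side at most $h_T$. Together with Lemmas \ref{le:count} and \ref{le:pack}, this gives
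\begin{equation}\label{deg}
|G_x|\simeq s_x^d,\qquad \deg x:=\sum_{\sigma\ni x}w_\sigma\le Cs_x^d .
\end{equation}
For a function $\xi$ on the vertices and a flow $\phi$ on the oriented edges, we put
\[
\cE(\xi)=\sum_{\sigma=xy}w_\sigma(\xi_x-\xi_y)^2,\qquad\|\phi\|^2=\sum_\sigma\phi_\sigma^2/w_\sigma .
\]

\subsection{A Poincar\'e inequality on the network}

Let $\varrho\in C_c^\infty(\R^d)$ be even, with integral one, and let $\varrho_j=\ell_j^{-d}\varrho(\cdot/\ell_j)$. Then
\begin{equation}\label{LP}
\sum_{j\ge1}\sum_{Q\in\cD_j}\ell_j^{d-2}\max_Q|(\varrho_j-\varrho_{j-1})*g|^2\le C_\varrho|g|_1^2\qquad\forall g\in H^1(\R^d).
\end{equation}
Indeed, by the embedding $H^2(Q)\subset L^\infty(Q)$ and Plancherel's theorem, the left side is at most
\[
C\int|\hat g(\omega)|^2\sum_j\ell_j^{-2}(1+\ell_j|\omega|)^4\,|\hat\varrho(\ell_j\omega)-\hat\varrho(M\ell_j\omega)|^2\,d\omega .
\]
The inner sum is at most $C_\varrho|\omega|^2$, since $\hat\varrho-\hat\varrho(M\cdot)$ decays rapidly and vanishes to second order at the origin.

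\begin{lemma}\label{le:hardy}
Let $\langle\bv\rangle_Q$ be the mean of $|\bv|$ over $20MQ$. Then
\[
\sum_{Q\text{ not free}}\ell_Q^{d-2}\langle\bv\rangle_Q^2\le C|\bv|_1^2\qquad\forall\bv\in\Ho .
\]
\end{lemma}

\begin{proof}
For $Q\in\cD_j$ let $t_Q=\min_Q\varrho_j*|\bv|$. We choose $\varrho\ge0$ positive on a ball so large that $\langle\bv\rangle_Q\le Ct_{Q'}$ for all $Q'\in\cN(Q)$. It is then enough to bound $\sum_Q\kappa_Q^2\ell_Q^{d-2}t_Q^2$.

Consider first a cube with $\kappa_Q=1$ and $t_Q\ne0$. If $Q$ misses $\overline\Omega$, let $S=Q$. Otherwise $Q$ meets a boundary face of an element with $h_T\ge\ell_Q$, and we let $S$ be that element, shrunk to diameter $\ell_Q$ about a point common to $Q$ and the face. In both cases $\bv$ vanishes on a face of $S$. Let $\cB_Q$ be the inscribed ball of $S$ with its radius halved. The $L^1$ Friedrichs inequality on $S$ and the $L^1$ Poincar\'e inequality on $CQ$ give
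\[
t_Q\le C\ell_Q^{1-d}\int_{CQ}|\nabla\bv|\le C\ell_Q\inf_{\cB_Q}\cM(\nabla\bv).
\]
On $\cB_Q$ the distance to $\Gamma$ is comparable to $\ell_Q$, so these balls have bounded overlap. Hence
\begin{equation}\label{solid}
\sum_{\kappa_Q=1}\ell_Q^{d-2}t_Q^2\le C\|\cM(\nabla\bv)\|_0^2\le C|\bv|_1^2 .
\end{equation}

Now let $Q\in\cD_j$ be not small. For each child $Q'$ we have $t_Q\le t_{Q'}+\omega_{Q'}$, where $\omega_{Q'}=\max_{Q'}\big|(\varrho_{j+1}-\varrho_j)*|\bv|\big|$. By \eqref{rec},
\[
(\kappa_Q+\kappa_Q^2)\ell_j^{d-2}t_Q^2\le\sum_{Q'}\ell_{j+1}^{d-2}\kappa_{Q'}t_Q^2\le\sum_{Q'}\ell_{j+1}^{d-2}\big[(\kappa_{Q'}+\tfrac12\kappa_{Q'}^2)t_{Q'}^2+3\omega_{Q'}^2\big].
\]
We add these finitely many inequalities and move to the left the terms $t_{Q'}^2$ of the children that are not small. This leaves at least $\frac12\sum_{Q\text{ not small}}\kappa_Q^2\ell_Q^{d-2}t_Q^2$ on the left. The right side is bounded by \eqref{solid} and \eqref{LP}.
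\end{proof}

\begin{lemma}\label{le:gap}
Every function $\xi$ on the vertices satisfies
\[
\min_{t\in\R}\sum_x|G_x|(\xi_x-t)^2\le C\beta^{-2}\cE(\xi).
\]
\end{lemma}

\begin{proof}
Let $q$ be the function equal to $\xi_T$ on each element $T$. The edges (E2) give
\begin{equation}\label{leafdiff}
\sum_{x\text{ cluster}}\|q-\xi_x\|_{0,G_x}^2\le\cE(\xi).
\end{equation}
In view of \eqref{infsup}, it is therefore enough to prove that
\begin{equation}\label{upper}
|(q,\div\bv)|\le C\cE(\xi)^{1/2}|\bv|_1\qquad\forall\bv\in C_c^\infty(\Omega)^d .
\end{equation}

Let $Z_j$ be the union of the cubes of $\cD_j$ that are not free or have a child that is not free. Take $\varrho\ge0$ supported in the unit ball, and set
\[
\chi_j=\min\{1,(\dist(\cdot,Z_j)/\ell_j-1)_+\},\qquad\bv_j=\chi_j\,(\varrho_j*\bv).
\]
Then $\bv_0=0$, and $\bv_j=\varrho_j*\bv$ for large $j$. For $Q\in\cD_j$, let $y_Q=0$ if $\chi_j\equiv1$ on $Q$, and $y_Q=\max_Q|\varrho_j*\bv|$ otherwise. In the second case $y_Q\le C\langle\bv\rangle_{Q'}$ for a non-free cube $Q'$ of level $j$ or $j+1$ within distance $C\ell_j$. Lemma \ref{le:hardy} and \eqref{LP} yield
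\begin{equation}\label{incr}
\sum_Q\ell_Q^{d-2}y_Q^2+\sum_{j\ge1}\sum_{Q\in\cD_j}\ell_j^{d-2}\max_Q|\bv_j-\bv_{j-1}|^2\le C|\bv|_1^2 .
\end{equation}

Define $q_j$ on the free cubes of level $j$ as follows. On a divided cube it is the value of $\xi$ at the cluster of the cube, and on an undivided cube it is $q$. Both $\bv_j$ and $\bv_{j-1}$ are supported in the interior of the union of these cubes. Since $(q_j,\div\bv_j)\to(q,\div\bv)$,
\begin{equation}\label{tele}
(q,\div\bv)=\sum_{j\ge1}(q_j-q_{j-1},\div\bv_{j-1})+\sum_{j\ge1}(q_j,\div(\bv_j-\bv_{j-1})).
\end{equation}

On the support of $\bv_{j-1}$, the difference $q_j-q_{j-1}$ vanishes except on free leaves $Q$ of level $j$. There it equals $q-\xi_x$, where $x$ is the cluster of $Q$, and $|\div\bv_{j-1}|\le C\cM(\div\bv)+y_{Q^\uparrow}/\ell_{j-1}$. The leaves do not overlap, so \eqref{leafdiff} and \eqref{incr} bound the first sum in \eqref{tele} as required.

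In the second sum we integrate by parts. It is then bounded by a sum of terms $C\ell_j^{d-1}J\max_Q|\bv_j-\bv_{j-1}|$, where $J$ is the size of a jump of $q_j$ across a flat piece of interface in $Q\in\cD_j$. Each cube carries at most $C$ terms. By \eqref{incr}, it remains to check that $\sum\ell_j^dJ^2\le C\cE(\xi)$. There are two kinds of jumps.

The first kind lies on the common face of two free cubes, at least one of which is divided. Both cubes are in $\cC$. So $J$ is bounded by the differences of $\xi$ along at most one edge (E3) and one edge (E2), both attached to these cubes and of weight $\ell_j^d$.

The second kind lies on an interior mesh face $F$ within an undivided cube. Then $J$ is the difference along the edge (E1) of $F$, and $\ell_j\le Ch_F$. At most $C(h_F/\ell_j)^{d-1}$ cubes of level $j$ meet $F$, so the factors $\ell_j^d$ add up to at most $Ch_F^d$. This proves \eqref{upper}.
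\end{proof}

\subsection{Flows with prescribed sources}

Lemma \ref{le:gap} implies that the Jacobi iteration on the network converges at a rate independent of the mesh. To obtain an exact flow after finitely many sweeps we also need a good spanning tree. Give each edge the length $1/w_\sigma$. Let $x_*$ be a vertex of largest size, and let $r(x)$ be the length of a shortest path from $x$ to $x_*$.

\begin{lemma}\label{le:path}
Every vertex satisfies $r(x)\le\Lambda s_x^{-d}$, where $\Lambda=\exp(C\beta^{-d-3})$.
\end{lemma}

\begin{proof}
Fix $x\ne x_*$ and a point $z_0\in\hat x$, and put $s=s_x$. Call $x_*$ and the vertices of size at least $2s$ the \emph{targets}. It is enough to join $x$ to a target by a path of length at most $\exp(C\beta^{-d-3})s^{-d}$, since repeating this step produces a geometric series.

\emph{Choice of a level.} Let $\delta=\delta_0\beta$ and $\rho=\rho_0\beta^{-1-1/d}$. The small constant $\delta_0$ will be fixed at the end. The constant $\rho_0\ge10$ is then taken so large that $e^{-\delta\rho}\rho^{d/2}\le1/4$ for all $\beta\le1$. Let $\cB$ be the open ball with center $z_0$ and radius $\rho s$. If $|\Omega|\ge2|\cB|$ we are in the \emph{local case}. Otherwise we are in the \emph{global case}, and we replace $\cB$ and its dilates by $\R^d$. In both cases $|\Omega\cap3\cB|\le C(\rho s)^d$.

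Let $c_0$ be a small constant depending on the shape regularity. By \eqref{pack}, the exposed cubes of side at most $c_0s$ that meet $\cB$ have total volume at most $C(\rho s)^d$. Looking at $C\rho^d\delta^{-2}$ consecutive levels, we find one whose side $\ell$ satisfies
\begin{equation}\label{level}
s\exp(-C\beta^{-d-3})\le\ell\le c_0s,\qquad\sum_{\substack{Q\text{ exposed},\ \ell_Q=\ell\\ Q\cap\cB\ne\emptyset}}|Q|\le\delta^2s^d .
\end{equation}

Call an edge \emph{strong} if its weight is at least $c\ell^d$. Here $c\le1$ is such that the interior faces of elements with $h_T\ge\ell$ give strong edges. Let $X$ be the component of $x$ in the graph formed by the strong edges and the vertices $y$ with $\hat y\cap2\cB\ne\emptyset$. Suppose that $X$ contains a target, and follow a simple path in this graph from $x$ until it first meets one. The earlier vertices satisfy $c\ell\le s_y<2s$ by \eqref{deg}, and $G_y\subset3\cB$. So there are at most $C(\rho s/\ell)^d$ of them. The path has length at most $C(\rho s/\ell)^d\ell^{-d}$, which is the desired bound. We now assume that $X$ contains no target and derive a contradiction.

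\emph{A region with little outflow.} The \emph{owners} of a free cube $Q$ of side $\ell$ are its cluster, if that is a vertex, and, if $Q$ is undivided, the elements that meet $Q$. Every such cube has an owner, and its owners are connected to one another by strong edges. Indeed, the elements that meet an undivided $Q$ are connected through faces. If its cluster is a vertex, then that cluster contains the leaf in which $Q$ lies, and so it is joined to these elements by strong edges (E2).

Two free face neighbors have a common owner if both are undivided. Otherwise both are in $\cC$, and their clusters coincide or are joined by a strong edge (E3). Moreover, a vertex $y$ with $s_y\ge s$ owns cubes that cover a part of $G_y$ of measure at least $cs^d$. For a cluster this is \eqref{deg}. For an element $T$, take the cubes with $9Q$ in the interior of $T$, and recall that $c_0$ is small.

Let $U$ be the union of the free cubes of side $\ell$ that meet $\cB$ and have their owners in $X$. By the above, a face of $\partial U$ that meets $\cB$ separates an exposed cube from a non-free cube $Q'$. On such a face, $\int|\bv|\le C(\ell^{d-1}\langle\bv\rangle_{Q'}+\ell^{d/2}|\bv|_{1,Q'})$. Lemma \ref{le:hardy} and \eqref{level} give
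\begin{equation}\label{U1}
\int_{\partial U\cap\cB}|\bv|\le C\delta s^{d/2}|\bv|_1\qquad\forall\bv\in\Ho .
\end{equation}
Next, the cluster of any cube of $U$ has a top of side less than $2s$. If the cluster is a vertex, this holds because it lies in $X$. If not, its top is small and meets an element of $X$. The parents of these tops are non-free cubes of side at most $2Ms$ that cover $U$. The Poincar\'e inequality on the maximal ones, and Lemma \ref{le:hardy}, give
\begin{equation}\label{U2}
\|\bv\|_{0,U}\le Cs|\bv|_1\qquad\forall\bv\in\Ho .
\end{equation}
The constants in \eqref{U1} and \eqref{U2} do not depend on $\delta_0$ or $\rho_0$.

\emph{The contradiction.} In the global case take $q=\one_U$ in \eqref{infsup}. This function is $1$ on the cubes owned by $x$ and $0$ on those owned by $x_*$. So \eqref{U1} gives $c\beta s^{d/2}\le C\delta s^{d/2}$.

In the local case take $q=\zeta\one_U$ on $\Omega$, with $\zeta(z)=(e^{-\delta|z-z_0|/s}-e^{-\delta\rho})_+$. Since $\zeta\ge1/4$ on $\hat x$, we have $\|q\|_0\ge cs^{d/2}$. Since $q$ vanishes on half of $\Omega$, we have $\min_t\|q-t\|_0^2\ge\frac12\|q\|_0^2$. Also $|\nabla\zeta|\le\delta s^{-1}(\zeta+e^{-\delta\rho}\one_{\cB})$. Integrating by parts and using \eqref{U1} and \eqref{U2}, we get
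\[
|(q,\div\bv)|\le C\delta\,(\|q\|_0+s^{d/2})\,|\bv|_1\le C\delta\|q\|_0|\bv|_1 .
\]
In both cases $\beta\le C\delta_0\beta$, which is false for $\delta_0$ small.
\end{proof}

For an integer $m\ge0$ we write, with the constants $C_1,c_1>0$ provided by the next proof,
\begin{equation}\label{Km}
K_m=\beta^{-1}+\exp\big(C_1\beta^{-d-3}-c_1\beta^2m\big).
\end{equation}

\begin{lemma}\label{le:flow}
Let $b$ be a function on the vertices with zero sum, and let $\|b\|_*^2=\sum_xb_x^2/|G_x|$. Given a tree of shortest paths to $x_*$, one can compute in $C(m+1)N$ operations a flow $\phi$, linear in $b$, that has net outflow $b_x$ at each vertex $x$ and satisfies $\|\phi\|\le CK_m\|b\|_*$.
\end{lemma}

\begin{proof}
We first estimate the unique flow $\phi^{\rm tr}(b)$ that has these outflows and is supported on the tree. For $x\ne x_*$, let $\sigma(x)$ be the first edge of its path to $x_*$. By \eqref{deg} and Lemma \ref{le:path},
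\begin{equation}\label{treew}
cs_x^{-d}\le1/w_{\sigma(x)}\le r(x)\le\Lambda s_x^{-d}.
\end{equation}
Each step towards $x_*$ therefore multiplies $r$ by at most $1-c/\Lambda$. If $y\ne x_*$ is reached from $x$ in $n$ steps, \eqref{treew} gives $s_x^d\le C\Lambda(1-c/\Lambda)^ns_y^d$. Summing the sizes along the path, we see that $\hat x$ lies within distance $C\Lambda^2s_y$ of $\hat y$.

The flow through $\sigma(y)$ is the sum of $b_x$ over these vertices $x$, including $y$. With $g=\sum_x|b_x|\one_{G_x}/|G_x|$, its modulus is thus at most $C\Lambda^{2d}s_y^d\inf_{G_y}\cM g$. Using \eqref{treew} again,
\[
\|\phi^{\rm tr}(b)\|^2\le C\Lambda^{4d+1}\|\cM g\|_0^2\le C\Lambda^{4d+1}\|b\|_*^2 .
\]

Let $L$ be the matrix of the quadratic form $\cE$, and let $W$ be diagonal with entries $|G_x|+2\deg x\simeq|G_x|$. By Lemma \ref{le:gap}, the nonzero eigenvalues of $W^{-1}L$ lie in $[c\beta^2,1]$. Starting from $\xi=0$, perform $m$ sweeps $\xi\leftarrow\xi+W^{-1}(b-L\xi)$. An expansion in eigenvectors gives
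\[
\cE(\xi)\le C\beta^{-2}\|b\|_*^2,\qquad\|b-L\xi\|_*\le Ce^{-c\beta^2m}\|b\|_* .
\]
The flow with values $w_\sigma(\xi_x-\xi_y)$ from $x$ to $y$ has outflow $L\xi$ and squared norm $\cE(\xi)$. Adding $\phi^{\rm tr}(b-L\xi)$ to it gives $\phi$.
\end{proof}

\section{A discrete decomposition of Helmholtz type}\label{sec:dec}

\subsection{Spline fields on the cubes}

We view $\cD_j$ as a lattice. Its \emph{links} are the pairs $e=(Q,Q')$ of face neighbors, oriented in the positive coordinate direction. For a finitely supported function $a$ on the links, $(Da)(Q)$ is the net outflow from $Q$, and $\|a\|_j^2=\ell_j^{d-2}\sum_ea(e)^2$.

Let $N_2$ be the quadratic cardinal B-spline supported on $[-1,2]$, and let $N_3(t)=\int_{t-1}^tN_2$. For $Q=\ell_j(z+[0,1]^d)$ set $\mu_Q(x)=\prod_nN_2(x_n/\ell_j-z_n)$. This function is supported on $3Q$ and has integral $|Q|$. For a link $e=(Q,Q')$ of direction $i$, let $\boldsymbol\psi_e$ be the field parallel to the $i$-th axis given by the same product, with $N_3$ as its $i$-th factor. Then $\div\boldsymbol\psi_e=(\mu_Q-\mu_{Q'})/\ell_j$, and so
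\begin{equation}\label{divS}
S_ja:=\sum_ea(e)\boldsymbol\psi_e\qquad\text{satisfies}\qquad\div S_ja=\ell_j^{-1}\sum_Q(Da)(Q)\,\mu_Q .
\end{equation}

A spline of level $j$ is also a spline of level $j+1$. We denote by $P$ the resulting map on coefficients, for cubes and for links. It has nonnegative entries with unit row sums, it preserves the direction of links, and $DP=M^{-1}PD$ by \eqref{divS}. The function $\pi_Q:=P\one_{\{Q\}}$ is supported on cubes inside $3Q$, is symmetric about the center of $Q$, and has sum $M^d$.

For $i\le j$, scaling gives
\[
|(\nabla S_ia,\nabla S_ja')|\le\|\Delta S_ia\|_0\|S_ja'\|_0\le CM^{i-j}\|a\|_i\|a'\|_j .
\]
Hence every finite sum satisfies
\begin{equation}\label{synth}
\Big|\sum_jS_ja_j\Big|_1^2\le C\sum_j\|a_j\|_j^2 .
\end{equation}

A spline field placed on free cubes need not vanish on $\Gamma$, because free cubes may contain small obstacles. The next result corrects this without changing the divergence. We postpone its proof to Appendix \ref{app}.

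\begin{proposition}\label{pr:obst}
Let $u_j$, $j\ge1$, be link functions of level $j$, and set $U_0=0$, $U_j=PU_{j-1}+u_j$. Assume that, for all $j$:
\begin{enumerate}
\item[(i)] each link in the support of $u_j$ either joins two free cubes of $\cC$, or lies in $3Q$ for a free divided cube $Q\in\cD_{j-1}$;
\item[(ii)] $DU_j$ is supported on free cubes.
\end{enumerate}
Then there is $\bv\in\Ho$, linear in the data, such that
\[
\div\bv=\div\sum_jS_ju_j,\qquad|\bv|_1^2\le C\sum_j\|u_j\|_j^2 .
\]
The interpolant $I_h\bv$ can be computed in $CN$ operations.
\end{proposition}

\subsection{From flows to velocities}

\begin{lemma}\label{le:lift}
Let $\phi$ be a flow with net outflow $b_T$ at each element and zero net outflow at each cluster. One can compute in $CN$ operations a field $\bv_h\in\mathbf{RT}_0$, linear in $\phi$, such that
\[
\int_T\div\bv_h=b_T\quad\forall T\in\Th,\qquad\|\bv_h\|_{1,h}\le C\|\phi\|.
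\]
\end{lemma}

\begin{proof}
Let $\phi_{TQ}$ be the flow out of $T$ along the edge (E2) of the free leaf $Q$. Put $\lambda_Q=\sum_T\phi_{TQ}$, and $\lambda_Q=0$ for all other cubes. Let $o_Q$ be the net outflow from a cube $Q$ along its edges (E3). The numbers $g_Q=\lambda_Q-o_Q$ vanish outside the free cubes of $\cC$, and they add up to zero over each cluster. We first construct $\bv\in\Ho$ with
\begin{equation}\label{goal}
\div\bv=\sum_Q\lambda_Q\mu_Q/|Q|,\qquad|\bv|_1\le C\|\phi\| .
\end{equation}

\emph{Step 1: a multilevel splitting.} We identify functions on $\cD_j$ with piecewise constant functions, and let $E_j$ be the averaging operator onto them. Define
\[
g_j=\sum_{Q\in\cD_j}\frac{g_Q}{|Q|}\one_Q,\qquad g=\sum_jg_j,\qquad\gamma_j=E_j\sum_{i>j}g_i,\qquad d_j=(E_j-E_{j-1})g .
\]
Then $d_j=g_j+\gamma_j-\gamma_{j-1}$. The leaves do not overlap, and $o_Q\ne0$ only for exposed cubes. So \eqref{carl} gives
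\begin{equation}\label{gbound}
\sum_j\big(\|d_j\|_0^2+\|g_j\|_0^2\big)\le\|g\|_0^2+\sum_j\|g_j\|_0^2\le C\|\phi\|^2 .
\end{equation}
If $Q\in\cD_j$ is not free, a cluster that has a cube inside a child of $Q$ lies entirely in that child. If $Q$ is undivided, none of its proper subcubes is in $\cC$. Hence $\gamma_j$ and $d_{j+1}$ are supported on free divided cubes of level $j$. In particular $\gamma_0=0$, and $\gamma_j=\sum_{i=1}^j(d_i-g_i)$.

Set $[\gamma]_j^2=\ell_j^d\sum(\gamma(Q)-\gamma(Q'))^2$, the sum being over the links of level $j$. A piecewise constant $\gamma$ of level $i\le j$ satisfies $[\gamma]_j^2\le CM^{i-j}\|\gamma\|_0^2$. By Young's inequality for sequences and \eqref{gbound},
\begin{equation}\label{gamma}
\sum_j[\gamma_j]_j^2\le C\|\phi\|^2 .
\end{equation}

\emph{Step 2: the link functions.} We take $u_j=u_j^1+u_j^2+u_j^3$. The function $u_j^1$ equals $\ell_j^{1-d}\phi_\sigma$ on the link that corresponds to an edge $\sigma$ of type (E3), and is zero elsewhere.

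The function $d_j$ has zero mean on each cube of level $j-1$. Using a fixed spanning tree of the $M^d$ children, we find $u_j^2$, supported inside the cubes where $d_j\not\equiv0$, with $Du_j^2=\ell_jd_j$ and $\|u_j^2\|_j\le C\|d_j\|_0$.

To define $u_j^3$, let $\iota_Q$ be the indicator of the children of $Q\in\cD_{j-1}$. We need link functions $t_Q$ of level $j$, supported in $3Q$ and bounded by $C$, such that
\begin{equation}\label{tQ}
Dt_Q=\iota_Q-\pi_Q,\qquad\sum_{Q\in\cD_{j-1}}t_Q=0 .
\end{equation}
In one dimension, let $t$ be the sequence of partial sums of $\iota-\pi$. The sum of its translates by multiples of $M$ is annihilated by $D$, and so it is constant. The constant is zero because $t$ is antisymmetric. In $d$ dimensions we take $\iota^{\otimes(i-1)}\otimes t\otimes\pi^{\otimes(d-i)}$ on the links of direction $i$, and \eqref{tQ} follows by telescoping. Now set $u_j^3=\ell_j\sum_Q\gamma_{j-1}(Q)t_Q$. The two identities in \eqref{tQ} give, respectively,
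\[
Du_j^3=\ell_j(\gamma_{j-1}-P\gamma_{j-1}),\qquad\|u_j^3\|_j\le C[\gamma_{j-1}]_{j-1}.
\]

By \eqref{gbound} and \eqref{gamma}, $\sum_j\|u_j\|_j^2\le C\|\phi\|^2$. Let $\lambda_j$ be the function $\lambda_Q/|Q|$ on $\cD_j$. Adding the three parts gives $\ell_j^{-1}Du_j=\lambda_j+\gamma_j-P\gamma_{j-1}$, and by induction
\[
\ell_j^{-1}DU_j=\gamma_j+\sum_{i\le j}P^{j-i}\lambda_i .
\]
The right side is supported on free cubes, since $\lambda_i$ lives on free leaves. Thus Proposition \ref{pr:obst} applies. As $\gamma_j=0$ for large $j$, it gives \eqref{goal}.

\emph{Step 3: return to the mesh.} Let $Q$ be a free leaf. At most $C$ elements meet the interior of $3Q$. They have diameter at least $\ell_Q$ and are connected through faces that meet $3Q$. For each $T$ that meets $Q$ there is therefore $\boldsymbol r_{TQ}\in\mathbf{RT}_0$, with fluxes bounded by one on these faces and zero on the others, such that
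\[
\int_{T'}\div\boldsymbol r_{TQ}=\delta_{TT'}-\frac1{|Q|}\int_{T'}\mu_Q\qquad\forall T'\in\Th .
\]
Let $\bw\in\mathbf{RT}_0$ have as fluxes the values of $\phi$ on the edges (E1), and set
\[
\bv_h=I_h\bv+\bw+\sum_{T,Q}\phi_{TQ}\boldsymbol r_{TQ}.
\]
By \eqref{goal}, $\int_T\div\bv_h=b_T$. The first two terms are bounded by (F2) and (F1). The leaves $Q$ for which $3Q$ meets a given face $F$ have total volume at most $Ch_F^d$. So the flux $y_F$ of the third term satisfies $y_F^2\le Ch_F^d\sum\phi_{TQ}^2/|Q|$, the sum being over the edges (E2) of these leaves. Each leaf occurs for at most $C$ faces, and (F1) completes the proof.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{th:R}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron with inf-sup constant $\beta$, and let $\Th$ be a conforming shape-regular simplicial mesh with $N$ elements. For each integer $m\ge0$ there is a linear operator $R_h:\Qh\to\Vh$ such that
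\[
\div R_hf=f,\qquad\|R_hf\|_{1,h}\le CK_m\|f\|_0\qquad\forall f\in\Qh,
\]
with $K_m$ given by \eqref{Km}. After a setup of $CN\log(2N)$ operations, which uses only the mesh, $R_h$ and its transpose are applied in $C(m+1)N$ operations. The constants depend only on the shape regularity and on $k$. In particular, $\Vh=\Vo\oplus R_h\Qh$.
\end{theorem}

\begin{proof}
Set $b_T=\int_Tf$ at the elements and $b=0$ at the clusters, so that $\|b\|_*\le\|f\|_0$. Lemmas \ref{le:flow} and \ref{le:lift} give a field whose divergence is the elementwise mean of $f$, and (F3) accounts for the rest of $f$. The algorithm is a fixed sequence of additions and multiplications by stored numbers. Running it backwards applies the transpose at the same cost, up to a constant factor.

For the setup we keep the cubes in a balanced search tree. For each element $T$ we insert the cubes that meet it on the finest level with $\ell_j>h_T$, and then their ancestors until one is already present. This finds all cubes that are not small. Descending from the same cubes through divided cubes that meet $T$ finds the small cubes of $\cC$ that meet $T$. By Lemma \ref{le:count}, $O(N)$ pairs are visited in all. The numbers $\kappa_Q$, the clusters, the edges and the local coefficients then require a bounded number of operations and look-ups per cube. Dijkstra's algorithm gives the tree of shortest paths.
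\end{proof}

\begin{remark}\label{re:sharp}
The choice $m=0$ needs no knowledge of $\beta$ and already gives \eqref{intro}. For $m\ge(C_1/c_1)\beta^{-d-5}$ we have $K_m\le2/\beta$, and this order cannot be improved. Indeed, suppose that some right inverse has norm $K$, and let $f\in L^2(\Omega)$ have zero mean. Apply the right inverse to the elementwise mean of $f$. Nodal averaging \cite{KP}, followed by a correction with face bubbles, turns the result into a field in $\Ho$ with the same fluxes and seminorm at most $CK\|f\|_0$. The remaining divergence has zero mean on each element and is removed in $\boldsymbol H^1_0(T)$. Hence $\beta^{-1}\le C(1+K)$.
\end{remark}

\section{The auxiliary space preconditioner}

\subsection{Application to the Stokes problem}

Let $A_h:\Vo\to\Vo'$ and $\tilde A_h:\Vh\to\Vh'$ be the operators of $a_h$, and let $\tilde B_h:\Vh'\to\Vh$ be symmetric positive definite. We write $\cond$ for the ratio of the extreme eigenvalues. The fictitious space lemma (\cite{Nep,Xu}; see \cite[Lemma 6.2]{ABMXZ}) states that, for any linear surjection $\Pi:\Vh\to\Vo$, the operator $B=\Pi\tilde B_h\Pi^*$ is symmetric positive definite and
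\begin{equation}\label{fict}
\langle B^{-1}\bw,\bw\rangle=\min_{\Pi\bv=\bw}\langle\tilde B_h^{-1}\bv,\bv\rangle\qquad\forall\bw\in\Vo .
\end{equation}
We use the projection associated with the decomposition in Theorem \ref{th:R}:
\[
\Pi_h=I-R_h\div,\qquad B_h=\Pi_h\tilde B_h\Pi_h^* .
\]

\begin{theorem}\label{th:B}
Under the assumptions of Theorem \ref{th:R}, let $\Gamma_D$ be any union of boundary faces, possibly empty, and let $\alpha$ be large enough. Then, for every symmetric positive definite $\tilde B_h$,
\[
\cond(B_hA_h)\le CK_m^2\,\cond(\tilde B_h\tilde A_h).
\]
One application of $B_h$ costs one application of $\tilde B_h$ and $C(m+1)N$ further operations. Moreover, for $\bu_*\in\Vo$, the pressure $p_*\in\Qh$ defined by
\[
(p_*,q)=a_h(\bu_*,R_hq)-(\boldsymbol f,R_hq)\qquad\forall q\in\Qh
\]
is computed from $\bu_*$ and the load vector in $C(m+1)N$ operations, and
\[
\|p_h-p_*\|_0\le CK_m\|\bu_h-\bu_*\|_a .
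\]
The constants depend only on the shape regularity, $k$ and $\alpha$.
\end{theorem}

\begin{proof}
The operator $\Pi_h$ maps $\Vh$ into $\Vo$ and is the identity on $\Vo$. By \eqref{ah} and Theorem \ref{th:R},
\[
\|\Pi_h\bv\|_a\le\|\bv\|_a+CK_m\|\div\bv\|_0\le CK_m\|\bv\|_a .
\]
Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\tilde B_h\tilde A_h$. In \eqref{fict} we use this estimate for the lower bound, and the choice $\bv=\bw$ for the upper bound. We obtain
\[
(CK_m)^{-2}\lambda_+^{-1}\|\bw\|_a^2\le\langle B_h^{-1}\bw,\bw\rangle\le\lambda_-^{-1}\|\bw\|_a^2\qquad\forall\bw\in\Vo,
\]
which is the first claim. Taking $\bv=R_hq$ in \eqref{dg} gives $(p_h-p_*,q)=a_h(\bu_h-\bu_*,R_hq)$, and the pressure estimate follows with $q=p_h-p_*$. The operation counts follow from Theorem \ref{th:R}, since the pressure mass matrix is block diagonal.
\end{proof}

\begin{remark}
The proof uses nothing about $a_h$ except that it is an inner product satisfying \eqref{ah}. In particular, the Korn constant of the slip problem does not enter. No basis of $\Vo$ is needed either: the conjugate gradient iterates can be stored in the basis of $\Vh$, and they are divergence-free by construction. This is why the topology of $\Omega$ plays no role.
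\end{remark}

\subsection{The $L^2$ projection on non-convex polygons}

We finally show that the convexity assumed in \cite{ABMXZ} is needed for the preconditioner proposed there. In this subsection the constants may depend on $\Omega$.

\begin{proposition}\label{pr:fail}
Let $\Omega$ be a non-convex simply connected polygon, and let $\Gamma_D=\emptyset$. Let $\Pi_h^0$ be the $L^2$ projection of $\Vh$ onto $\Vo$, and let $B_h^0=\Pi_h^0\tilde A_h^{-1}(\Pi_h^0)^*$. Then $\cond(B_h^0A_h)\to\infty$ along every shape-regular sequence of meshes with $h=\max_Th_T\to0$.
\end{proposition}

\begin{proof}
By the discrete Korn inequality \cite[Lemma 4.2]{ABMXZ}, $\|\bv\|_a$ controls the broken gradient and the interior jumps of $\bv\in\Vh$. It also controls $\|\bv\|_0$, by the broken Poincar\'e inequality \cite{Bre} and the identity $\int_\Omega v_i=-\int_\Omega x_i\div\bv$.

Take polar coordinates at a corner of angle $\omega>\pi$, and let $q=\chi(r)r^{\pi/\omega}\cos(\pi\theta/\omega)$ with a smooth cutoff $\chi$. Then $q\notin H^2(\Omega)$, $\Delta q\in L^2(\Omega)$ and $\partial_nq=0$. Choose $\bv\in\Ho$ with $\div\bv=\Delta q$, and put $\bw_h=\Pi_h^0I_h\bv$. Any weak $L^2$ limit $\bw$ of these fields is divergence-free with zero normal trace. For $\varphi\in C_c^\infty(\Omega)$, the fields $I_h\operatorname{\mathbf{curl}}\varphi\in\Vo$ converge to $\operatorname{\mathbf{curl}}\varphi$, so $\bv-\bw$ is orthogonal to all such curls. Hence $\bw=\bv-\nabla q\notin\boldsymbol H^1(\Omega)$.

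Suppose that $\|\bw_h\|_a$ were bounded along a subsequence. Elementwise integration by parts would give $|(\bw_h,\operatorname{\mathbf{div}}\boldsymbol\tau)|\le C(\|\boldsymbol\tau\|_0+h|\boldsymbol\tau|_1)$ for all smooth compactly supported tensors $\boldsymbol\tau$, and so $\bw\in\boldsymbol H^1(\Omega)$. Thus $\|\bw_h\|_a\to\infty$, while $\|I_h\bv\|_a\le C$. By \eqref{fict}, the largest eigenvalue of $B_h^0A_h$ tends to infinity.

On the other hand, fix $\varphi\ne0$ and let $\boldsymbol z_h=I_h\operatorname{\mathbf{curl}}\varphi$. If $\Pi_h^0\bv_h=\boldsymbol z_h$ and $h$ is small, then $\|\bv_h\|_a\ge c\|\bv_h\|_0\ge c\|\boldsymbol z_h\|_0\ge c\|\boldsymbol z_h\|_a$. By \eqref{fict}, the smallest eigenvalue stays bounded above.
\end{proof}

\begin{remark}
There is no conflict with the constant iteration counts reported in \cite{ABMXZ} for an L-shaped domain, because conjugate gradients tolerate a few large eigenvalues. This effect is exploited for fourth-order problems in \cite{ZX}.
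\end{remark}

\appendix
\section{Proof of Proposition \ref{pr:obst}}\label{app}

We replace $P$ by an operator $\tilde P$ that damps the field on a cube $Q$ by the factor $1-\kappa_Q$, and switches it off when $\kappa_Q>1/2$. Each component is damped along entire rows parallel to it. The resulting error in the divergence is then small, and it can be repaired by a flow that is small in the maximum norm. In Steps 1--3, $C$ denotes absolute constants, \emph{independent of $M$}.

Call $Q$ \emph{heavy} if $\kappa_Q>1/2$. Set $\theta_Q=1$ for heavy cubes and $\theta_Q=\kappa_Q$ for the others, and let $\Theta(Q)=\max_{\cN(Q)}\theta$. We write $e\subset\cN(Q)$ if both ends of the link $e$ belong to $\cN(Q)$. A link is \emph{admissible} if this holds for no heavy cube $Q$. By \eqref{rec}, a cube with a heavy child has $\kappa>\epsilon$. Assumption (i) therefore implies that each $u_j$ is supported on admissible links.

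For an admissible link $e=(Q_1,Q_2)$ of level $j$, let $\BB_e$ be the box formed by the cubes of level $j+1$ in $3Q_1\cup3Q_2$. The function $p_e:=P\one_{\{e\}}$ is supported on links of $\BB_e$ parallel to $e$. Define
\[
\tau_e^2=\sum_{Q:\,e\subset\cN(Q)}\ \sum_{Q'\text{ child of }Q}\theta_{Q'}^2 .
\]
Suppose that $e'$ equals $e$ or shares an end with it, and that $\cN(Q')$ has a member in $\BB_{e'}$. Then the parent $Q$ of $Q'$ satisfies $e\subset\cN(Q)$. From this, from $\theta^2\le2\kappa$ and from \eqref{rec}, we get
\begin{equation}\label{tau}
\sum_{\BB_{e'}}\Theta^2\le C\tau_e^2,\qquad\tau_e^2\le CM^{d-2}.
\end{equation}

\subsection*{Step 1: filling the pockets}
Write $\BB=\BB_e$. For $E\subset\BB$, let $\partial E$ be the set of lattice links with exactly one end in $E$, and let $\partial_\BB E$ consist of those with both ends in $\BB$. If $\#E\le\frac34\#\BB$, then
\begin{equation}\label{iso}
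\#\partial E\le C\,\#\partial_\BB E .
\end{equation}
Indeed, a row of $\BB$ that meets $E$ contains a link of $\partial_\BB E$ or lies in $E$. There are at most $d\,\#E/M\le C(\#E)^{1-1/d}$ rows of the second kind. This is at most $C\#\partial_\BB E$, by the relative isoperimetric inequality in a box.

Let $Z_e=\{Q\in\BB:\Theta(Q)=1\}$, so that $\#Z_e\le CM^{d-2}$ by \eqref{tau}. Choose $H_e$ to minimize $\#\partial_\BB H$ among the sets with $Z_e\subset H\subset\BB$ and $\#H\le\frac34\#\BB$. Comparison with $Z_e$ and \eqref{iso} give $\#\partial H_e\le C\#Z_e$. Hence
\begin{equation}\label{hull}
\text{at most $C\#Z_e$ lattice lines meet $H_e$},\qquad\#H_e\le CM\,\#Z_e .
\end{equation}
For $M$ large it follows that $\#H_e\le\frac14\#\BB$.

Let $E\subset\BB\setminus H_e$ with $\#E\le\frac12\#\BB$, and let $\partial'E$ consist of the links of $\partial_\BB E$ with no end in $H_e$. The set $H_e\cup E$ competes in the minimization, so at most $\#\partial'E$ links join $E$ to $H_e$. With \eqref{iso}, this gives
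\begin{equation}\label{iso2}
\#\partial E\le C\,\#\partial'E .
\end{equation}

\subsection*{Step 2: the damped prolongation}
For $Q\in\cD_j$, let $H_Q$ be the union of the sets $H_e$ over the admissible links at $Q$. Set
\[
\tilde\pi_Q=(1+\nu_Q)(1-\one_{H_Q})\pi_Q,
\]
where $\nu_Q\ge0$ is chosen so that the sum is still $M^d$. By \eqref{tau} and \eqref{hull}, for $M$ large, $\nu_Q\le CM^{1-d}\tau_e^2\le1$ for each admissible $e$ at $Q$. If $Q$ is free, these sets $Z_e$ and $H_e$ are empty, and so $\tilde\pi_Q=\pi_Q$.

Fix an admissible link $e=(Q_1,Q_2)$. From now on, rows are the rows of $\BB$ parallel to $e$. Let $\vartheta_e$ be constant on each row, and equal there to the maximum of $\max\{\Theta,\one_{H_e}\}$ over the row. Then
\[
D\big((1-\vartheta_e)p_e\big)=M^{-1}(1-\vartheta_e)(\pi_{Q_1}-\pi_{Q_2}).
\]
The function
\[
\rho_e=M^{-1}(\tilde\pi_{Q_1}-\tilde\pi_{Q_2})-D\big((1-\vartheta_e)p_e\big)
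\]
has zero sum and is supported in $\BB\setminus H_e$. It satisfies
\[
M|\rho_e|\le\vartheta_e+\one_{H_{Q_1}}+\one_{H_{Q_2}}+\nu_{Q_1}+\nu_{Q_2}.
\]
Let $\omega$ be the maximum of the right side over a row. There are at most $CM^{d-1}$ rows, and \eqref{tau} and \eqref{hull} give $\sum_{\rm rows}\omega^2\le C\tau_e^2$.

Let $E$ be as in \eqref{iso2}, and cut it into slices $E_t$ perpendicular to $e$. Let $\partial E_t$ denote the boundary of a slice within its own $(d-1)$-dimensional lattice. Then $(\#E_t)^{1/2}\le CM^{(3-d)/2}\,\#\partial E_t$. For $d=3$ this is the isoperimetric inequality in $\mathbb Z^2$, and for $d=2$ it follows from $\#E_t\le3M$. The Cauchy--Schwarz inequality in each slice and \eqref{iso2} now give
\[
\Big|\sum_E\rho_e\Big|\le CM^{-1}\tau_e\sum_t(\#E_t)^{1/2}\le\eta_e\,\#\partial'E,\qquad\eta_e:=CM^{(1-d)/2}\tau_e .
\]
By passing to complements, the bound by $\eta_e\#\partial'E$ holds for all $E\subset\BB\setminus H_e$.

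Gale's form of the max-flow min-cut theorem \cite{Gale} states that a function with zero sum on a finite graph is the net outflow of a flow bounded by $\eta$, provided its sum over every vertex set is at most $\eta$ times the number of edges leaving that set. So there is $\zeta_e$, supported on the links of $\BB\setminus H_e$, with $D\zeta_e=\rho_e$ and $|\zeta_e|\le\eta_e$.

For $a$ supported on admissible links, define
\[
\tilde Pa=\sum_ea(e)\big[(1-\vartheta_e)p_e+\zeta_e\big],\qquad\text{so that}\qquad D\tilde Pa=M^{-1}\sum_Q(Da)(Q)\,\tilde\pi_Q .
\]
A link of $\BB_e$ that is not admissible has its ends in $Z_e$, and there $\vartheta_e=1$ and $\zeta_e=0$. Thus $\tilde Pa$ is again supported on admissible links, and we may set
\[
a_0=0,\qquad a_j=\tilde Pa_{j-1}+u_j .
\]
Since $\tilde\pi_Q=\pi_Q$ for free cubes, assumption (ii) and induction give $Da_j=DU_j$ for all $j$.

Choose $J$ so that all cubes of level $J-1$ are small. For $j\ge J$ we then have $u_j=0$, and $\tau_e=0$ on the admissible links of level $j$. Put $\bv=S_Ja_J$. It has the required divergence by \eqref{divS}. It vanishes on the heavy cubes of level $J$, which are exactly those not contained in $\Omega$. Hence $\bv\in\Ho$.

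\subsection*{Step 3: a bound for the total damping}
For $Q\in\cD_j$ define
\[
\bar a_Q=\max_{e\subset\cN(Q)}|a_j(e)|,\qquad\bar u_Q=\max_{e\subset\cN(Q)}|u_j(e)|,\qquad b_Q=\sum_{e\subset\cN(Q)}\eta_e|a_j(e)|,
\]
where the sum is over admissible links, and let $n_Q=\bar a_Q+2b_Q$. All these numbers vanish if $Q$ is heavy. We claim that
\begin{equation}\label{H}
\mathcal H:=\sum_{j\ge1}\sum_{Q\in\cD_j}\ell_j^{d-2}\theta_Q^2\,n_{Q^\uparrow}^2\le C\sum_j\|u_j\|_j^2 .
\end{equation}
Only finitely many terms of $\mathcal H$ are nonzero.

Let $Q$ be not heavy, and let $e'\subset\cN(Q)$. A link $e$ that contributes to $a_j(e')$ satisfies $e\subset\cN(Q^\uparrow)$ and $\vartheta_e(e')\ge\kappa_Q$. Since $p_e\ge0$ and $\sum_ep_e=1$, we get $\bar a_Q\le(1-\kappa_Q)\bar a_{Q^\uparrow}+b_{Q^\uparrow}+\bar u_Q$. As $\kappa_Q\le1/2$, this gives
\[
n_Q\le(1-\kappa_Q)\,n_{Q^\uparrow}+y_Q,\qquad y_Q:=\bar u_Q+2b_Q .
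\]
Put $Y_Q=\ell_Q^{d-2}\kappa_Q(1-\kappa_Q)^{-1}n_Q^2$, and $Y_Q=0$ for heavy cubes. Squaring the last inequality, we find
\begin{equation}\label{lyap}
Y_Q+\tfrac12\ell_Q^{d-2}\theta_Q^2\,n_{Q^\uparrow}^2\le\ell_Q^{d-2}\kappa_Q\,n_{Q^\uparrow}^2+3\ell_Q^{d-2}y_Q^2 .
\end{equation}
This also holds for heavy cubes, because they have $\kappa_Q>1/2$. By \eqref{rec}, the first terms on the right of \eqref{lyap}, summed over the children of a cube, give the value of $Y$ at that cube. Since $Y=0$ on level $0$, summation over the levels gives $\mathcal H\le6\sum_Q\ell_Q^{d-2}y_Q^2$.

Finally, $\ell_j^{d-2}\eta_e^2\le CM^{-1}\ell_{j+1}^{d-2}\tau_e^2$, and the definition of $\tau_e$ gives
\begin{equation}\label{tauH}
\sum_j\sum_e\ell_{j+1}^{d-2}\tau_e^2\,a_j(e)^2\le C\mathcal H .
\end{equation}
Hence $\sum_Q\ell_Q^{d-2}b_Q^2\le CM^{-1}\mathcal H$, and
\[
\mathcal H\le C\sum_j\|u_j\|_j^2+CM^{-1}\mathcal H .
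\]
For $M$ larger than an absolute constant, \eqref{H} follows. We now fix $M$, and constants may again depend on it.

\subsection*{Step 4: energy and cost}
Write $\bv=\sum_{j=1}^JS_jz_j$, where $z_j=a_j-Pa_{j-1}=(\tilde P-P)a_{j-1}+u_j$. The function $\zeta_e-\vartheta_ep_e$ is supported in $\BB_e$ and bounded by $C\tau_e$. So \eqref{synth}, \eqref{tauH} and \eqref{H} give
\[
|\bv|_1^2\le C\sum_j\|z_j\|_j^2\le C\sum_j\|u_j\|_j^2 .
\]

If $e$ is admissible and $\tau_e\ne0$, then $e\subset\cN(Q)$ for a cube with $0<\kappa_Q\le1/2$, and such a cube is not small. Together with (i), this shows that $S_{j+1}z_{j+1}$ is supported in the union of the family $\mathcal K_j$ of cubes of level $j$ that lie in $21Q$ for some $Q\in\cD_j$ that is not small. The parents of the cubes of $\mathcal K_{j+1}$ belong to $\mathcal K_j$, and $\sum_j\#\mathcal K_j\le CN$ by Lemma \ref{le:count}.

The values of $a_j$ on the links in $\cN(Q)$ are computed, in at most $C$ operations, from $u_j$ and the values of $a_{j-1}$ on the links in $\cN(Q^\uparrow)$. We do this, from coarse to fine levels, for the cubes $Q$ with $Q^\uparrow\in\mathcal K_{j-1}$. Those among them that are not in $\mathcal K_j$ are small, do not overlap, and cover $\Omega$. On each of these, $\bv=S_ja_j$ is a polynomial of fixed degree, and each meets at most $C$ faces of the mesh. All the fluxes of $\bv$, and with them $I_h\bv$, are therefore obtained in $CN$ operations. \qed

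\end{document}
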